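# A Short Proof of the LR-PGA Guarantee for Dynamic Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LR-PGA algorithm of Liu, Liu, Liu and Zhang fits a trace regression model with a change-point by alternating one proximal gradient step with a grid search. Their main theorem bounds the limiting errors of the coefficient matrices and of the change-point. We give a short, self-contained proof. We first show, with no statistical assumption, that the coefficient iterates converge. Two comparisons of objective values at the limit and one scalar Chernoff bound then give all three error bounds, for both exact and near low-rank matrices. The constants are explicit, and one of the two terms in the original failure probability disappears. We also state the conventions that the original theorem leaves implicit, and show why they are needed.

**Keywords:** Change-point detection, Low-rank recovery, Trace regression, Proximal gradient method

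## 1 Introduction

Matrix-valued data often have a low-rank structure that changes at an unknown time. Penalized least squares can recover both the structure and the time (Shi et al., 2024), but it requires solving a nuclear-norm problem at every candidate location. The LR-PGA algorithm of Liu et al. (n.d.) takes only one proximal step before updating the location. Their Theorem 3.3 states that this shortcut preserves statistical accuracy.

The apparent difficulty is that the objective for the matrices changes whenever the location moves. As outlined in their main text, Liu et al. introduce the exact penalized minimizer at the current location. They bound its distance to the truth and its distance to the iterate separately, and then locate the change-point by contradiction.

Since the theorem concerns only the limit, this moving target can be avoided. The algorithm switches among finitely many nonexpansive maps while decreasing a single objective, and this forces the matrices to converge. We then need two facts about the limit:

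1. At the selected location, each limiting matrix has objective value no larger than the true matrix.
2. At the limiting matrices, the selected location has objective value no larger than the true location.

The first fact gives the matrix bounds, and the second then gives the change-point bound. Table 1 summarizes the savings. The comparison is with the outline in Liu et al., whose supplement was not available to us.

**Table 1: Comparison of the two proofs**

| Ingredient | Liu et al. | This paper |
|---|---|---|
| Optimization error | Bounded against a moving minimizer | No bound needed |
| Restricted region | Must contain the iterates' errors | Used only at the limit |
| Change-point | Contradiction argument | Comparison at two locations |
| Failure probability | Two exponential terms | One exponential term |

### 1.1 Related works

The closest earlier analysis is that of Bybee and Atchadé (2018), who introduced the alternating scheme for Gaussian graphical models. They show that the iterates track the exact minimizers, and then verify a containment condition for the grid search. The idea of comparing the grid criterion with its version at the true parameters appears in their work. Related localization arguments for regression are given by Lee et al. (2016) and Kaul et al. (2019).

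Our tools are known, and the contribution is the short route through them. The descent inequality is standard (Beck and Teboulle, 2009). The cluster-point argument adapts that of Elsner et al. (1992); see also Dao and Tam (2018, Theorem 4.1). Those results assume a common fixed point, whose role is played here by descent. The cone calculation is that of Negahban and Wainwright (2011). Treating any estimate whose objective value is no larger than that of the truth follows, for example, Hamidi and Bayati (2019). All of these steps are proved below.

### 1.2 Article organization and notation

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 concludes. Appendix A contains the whole proof. Appendix B gives two examples concerning the statement.

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$ for the Frobenius, nuclear and operator norms, $\rho_l$ for the $l$-th largest singular value, and $a\vee b=\max(a,b)$. Pairs of matrices carry the product Frobenius norm.

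## 2 Model setup and methodology

### 2.1 Model setup

For $\tau\in\{1/N,\dots,1\}$, let $\mathcal I_{1,\tau}=\{i:i/N\le\tau\}$ and $\mathcal I_{2,\tau}=\{i:i/N>\tau\}$ partition $\{1,\dots,N\}$, and put $N_{j,\tau}=|\mathcal I_{j,\tau}|$. We observe

$$Y_i=\langle X_i,\Theta_j^*\rangle+\epsilon_i,\qquad i\in\mathcal I_{j,\tau^*},\quad j=1,2.$$

The matrices $X_i\in\mathbb R^{d_1\times d_2}$ are fixed or conditioned on. Write $\Gamma^*=(\Theta_1^*,\Theta_2^*)$ and $D=\|\Theta_2^*-\Theta_1^*\|_F>0$.

Let $\mathfrak X(\Gamma^*;\tau)\in\mathbb R^N$ have entries $\langle X_i,\Theta_j^*\rangle$ for $i\in\mathcal I_{j,\tau}$. The effect of misplacing the change-point is the deterministic vector

$$b_\tau=\mathfrak X(\Gamma^*;\tau)-\mathfrak X(\Gamma^*;\tau^*).$$

Fix integers $r_1,r_2\ge1$ and set $s_j=\sum_{l>r_j}\rho_l(\Theta_j^*)$. Let $U_j,V_j$ hold the leading $r_j$ left and right singular vectors of $\Theta_j^*$. For the index $j$ under consideration, decompose a matrix as $\Delta=\Delta'+\Delta''$, where $\Delta''=(I-U_jU_j^\top)\Delta(I-V_jV_j^\top)$. The restricted region is

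$$\mathcal C_j=\{\Delta:\|\Delta''\|_*\le3\|\Delta'\|_*+4s_j\}.$$

### 2.2 Method

With $\lambda_{j,\tau}=\lambda_c\sqrt{N_{j,\tau}}$ and $\Gamma=(\Theta_1,\Theta_2)$, define

$$L_{j,\tau}(\Theta)=\sum_{i\in\mathcal I_{j,\tau}}(Y_i-\langle X_i,\Theta\rangle)^2,\qquad Q_{j,\tau}(\Delta)=\sum_{i\in\mathcal I_{j,\tau}}\langle X_i,\Delta\rangle^2,$$

$$\phi_{j,\tau}(\Theta)=L_{j,\tau}(\Theta)+\lambda_{j,\tau}\|\Theta\|_*,\qquad \Phi(\Gamma,\tau)=\phi_{1,\tau}(\Theta_1)+\phi_{2,\tau}(\Theta_2).$$

For a step size $\gamma>0$, let $T_\tau$ act on pairs by

$$(T_\tau\Gamma)_j=\mathrm{Prox}_{\gamma\lambda_{j,\tau}}\big(\Theta_j-\gamma\nabla L_{j,\tau}(\Theta_j)\big),$$

where $\mathrm{Prox}_a$ soft-thresholds singular values at level $a$. Like every proximal map, it is 1-Lipschitz, and $P=\mathrm{Prox}_a(G)$ if and only if $G-P\in a\,\partial\|P\|_*$ (Parikh and Boyd, 2014).

Given a search domain $\mathcal T\subset\{1/N,\dots,1\}$, LR-PGA starts from any $\Gamma^{(0)}$ and any $\tau^{(0)}\in\mathcal T$, and iterates

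$$\Gamma^{(k+1)}=T_{\tau^{(k)}}\Gamma^{(k)},\qquad \tau^{(k+1)}\in\arg\min_{\tau\in\mathcal T}\Phi(\Gamma^{(k+1)},\tau).$$

Ties may be broken arbitrarily. Finally, put $\Lambda=\max\{Q_{j,\tau}(\Delta):j\in\{1,2\},\ \tau\in\mathcal T,\ \|\Delta\|_F=1\}$.

## 3 Main results

We group the hypotheses as Liu et al. do, placing their conditions on $\mathcal T$ in (B.1).

**Assumption A (Nuisance parameters).** The following hold for $j=1,2$ and all $\tau\in\mathcal T$, with $0<c_l\le c_u$, $0<\kappa_l\le\kappa_u$, $c_0\in(0,1)$ and $\eta>0$.

**(A.1) (Restricted convexity and smoothness).** For all $\Delta\in\mathcal C_j$,
$$c_lN_{j,\tau}\|\Delta\|_F^2-\kappa_l\|\Delta\|_*^2\le Q_{j,\tau}(\Delta)\le c_uN_{j,\tau}\|\Delta\|_F^2+\kappa_u\|\Delta\|_*^2.$$

**(A.2) (Regularization level).** $\lambda_{j,\tau}\ge2\|\nabla L_{j,\tau}(\Theta_j^*)\|_{op}$.

**(A.3) (Identifiability).** If $|\tau-\tau^*|>\eta$, then $\|b_\tau\|_2^2>c_0c_lD^2N|\tau-\tau^*|$.

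**Assumption B (Model parameters).**

**(B.1) (Sample size and search domain).** We have $\tau^*\in\mathcal T$. For some constant $A_0$, for $j=1,2$ and all $\tau\in\mathcal T$,
$$N_{j,\tau}\ge288(r_1+r_2)\Big(\frac{\kappa_l}{c_l}\vee\frac{\kappa_u}{c_u}\Big),\qquad N|\tau-\tau^*|\le A_0\sqrt{N_{j,\tau}\kappa_l}.$$

**(B.2) (Jump size).** $D\ge c_\delta\max_j\|\Theta_j^*\|_*$ for some $c_\delta>0$.

**(B.3) (Sub-Gaussian noise).** The $\epsilon_i$ are independent and centered, with $K=\max_i\|\epsilon_i\|_{\psi_2}<\infty$.

By (B.3), $\mathbb E e^{u\epsilon_i}\le e^{C_0K^2u^2}$ for all real $u$, where $C_0$ is an absolute constant (Vershynin, 2018, Proposition 2.5.2). Since (A.2) involves the noise, we regard Assumption A as an event. Set

$$\beta=1+A_0\sqrt{c_l},\qquad B_j=\frac{17\lambda_c^2r_j}{c_l}+4\lambda_c\sqrt N\,s_j+40\kappa_us_j^2,\qquad B=B_1+B_2.$$

**Theorem 3.1 (Liu et al., Theorem 3.3).** *Suppose that Assumption B holds and $\lambda_c\ge4\sqrt{\kappa_u}\,(K\vee\sqrt{c_l}\,D)$. Let $\gamma<1/\Lambda$, or let $\gamma$ be any other step size for which $\Gamma^{(k)}$ converges. Take $C_1=68/(C_0c_l^2)$ and any $c_1\ge(38+2/c_\delta)\beta$, and define*

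$$\eta^*=\frac{c_1c_u^2\lambda_c^2}{\kappa_uc_0^2c_l^4D^4N}\,B.$$

*Whenever Assumption A holds, the following limits exist and satisfy*

$$\lim_{k\to\infty}\|\Theta_j^{(k)}-\Theta_j^*\|_F^2\le\beta\left[\frac{9\lambda_c^2r_j}{c_l^2N_{j,\tau^*}}+\frac{4\lambda_cs_j}{c_l\sqrt{N_{j,\tau^*}}}+\frac{64\kappa_ls_j^2}{c_lN_{j,\tau^*}}\right],\tag{3.1}$$

$$\lim_{k\to\infty}\|\Theta_j^{(k)}-\Theta_j^*\|_*^2\le\beta\left[\frac{576\lambda_c^2r_j^2}{c_l^2N_{j,\tau^*}}+\frac{256\lambda_cr_js_j}{c_l\sqrt{N_{j,\tau^*}}}+47s_j^2\right].\tag{3.2}$$

*Outside an event of probability at most $N\exp(-C_1\lambda_c^2/D^2)$, Assumption A also implies*

$$|\tau^{(k)}-\tau^*|\le\eta\vee\eta^*\quad\text{for all sufficiently large }k.\tag{3.3}$$

These are the three bounds of Liu et al., read as explained in Remark 3.2. Their failure probability has a further term $2N\exp(-C_2\lambda_c^2D^2/h_0)$, with $h_0$ depending on the design, which is not needed here. We also do not use their $\ell_q$-ball condition, their third lower bound on $\lambda_c$, or their requirement that $c_\delta$ be large. The last point matters because the triangle inequality forces $c_\delta\le2$.

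**Remark 3.2 (Conventions).** The original statement leaves four points implicit.

(i) *Tolerance terms.* Their (A.1) is printed without squares on the nuclear norms. We use the squared form of Agarwal et al. (2012), which they cite for this condition and which produces the term $\kappa_ls_j^2$ in their bound. They defer the definition of the restricted region to their supplement. We apply (A.1) only to errors of exact minimizers of $\phi_{j,\tau}$, so any region containing those errors can replace $\mathcal C_j$.

(ii) *Step size.* They state no condition on $\gamma$. Example B.1 shows that the iterates can diverge for every $\gamma>1/\Lambda$.

(iii) *Search domain.* The output lies in $\mathcal T$, so localization requires a grid that reaches $\tau^*$. We make the usual convention $\tau^*\in\mathcal T$.

(iv) *Detection length.* They write $\eta^*$ alone in (3.3), which presupposes $\eta\le\eta^*$. Without this convention that bound is false, as Example B.2 shows. The convention is harmless in their compressed sensing application. There $\eta$ is a constant multiple of $\kappa_u/N$, while $\eta^*\ge c_1\kappa_u/(c_lN)$ always holds, so it suffices to take $c_1$ large.

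The proof is given in Appendix A. It also yields a bound at any prescribed confidence level, which we record for the exact low-rank case.

**Corollary 3.1 (Exact low-rank matrix recovery).** *In the setting of Theorem 3.1, suppose that $\mathrm{rank}(\Theta_j^*)\le r_j$ for $j=1,2$, and let $\alpha\in(0,1)$. Then only the first terms of (3.1) and (3.2) remain. Outside an event of probability at most $\alpha$, Assumption A implies, for all large $k$,*

$$|\tau^{(k)}-\tau^*|\le\eta\vee\frac{C\,[K^2\log(N/\alpha)+c_u\lambda_c^2(r_1+r_2)/c_l^2]}{c_0c_lD^2N},$$

*where $C$ depends only on $\beta$ and $c_\delta$.*

## 4 Conclusion

The general guarantee for LR-PGA follows from convergence of the matrices, two comparisons at the limit, and a scalar tail bound. For the matrix bounds, the proof requires only that the location update never increases $\Phi$. They therefore also hold for monotone alternatives to the full grid search. Like the original theorem, the result gives no iteration count and takes Assumption A as a hypothesis. Verifying that assumption for particular designs is a separate task.

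## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *The Annals of Statistics* **40** 2452–2482.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences* **2** 183–202.

Bybee, L. and Atchadé, Y. (2018). Change-point computation for large graphical models: A scalable algorithm for Gaussian graphical models with change-points. *Journal of Machine Learning Research* **19** 1–38.

Dao, M. N. and Tam, M. K. (2018). Union averaged operators with applications to proximal algorithms for min-convex functions. arXiv:1807.05810.

Elsner, L., Koltracht, I. and Neumann, M. (1992). Convergence of sequential and asynchronous nonlinear paracontractions. *Numerische Mathematik* **62** 305–319.

Hamidi, N. and Bayati, M. (2019). On low-rank trace regression under general sampling distribution. arXiv:1904.08576.

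Kaul, A., Jandhyala, V. K. and Fotopoulos, S. B. (2019). An efficient two step algorithm for high dimensional change point regression models without grid search. *Journal of Machine Learning Research* **20**. arXiv:1805.03719.

Lee, S., Seo, M. H. and Shin, Y. (2016). The lasso for high dimensional regression with a possible change point. *Journal of the Royal Statistical Society Series B* **78** 193–210.

Liu, B., Liu, Y., Liu, Z. and Zhang, L. (n.d.). Optimized accelerated algorithms for large-scale dynamic low-rank matrix recovery. Manuscript.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics* **39** 1069–1097.

Parikh, N. and Boyd, S. (2014). Proximal algorithms. *Foundations and Trends in Optimization* **1** 127–239.

Shi, L., Wang, G. and Zou, C. (2024). Low-rank matrix estimation in the presence of change-points. *Journal of Machine Learning Research* **25** 1–71.

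Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A Proof of Theorem 3.1

### A.1 The limit of the algorithm

Call $(\Gamma,\tau)$ *stable* if $\Gamma$ minimizes $\Phi(\cdot,\tau)$ and $\tau$ minimizes $\Phi(\Gamma,\cdot)$ over $\mathcal T$.

**Lemma A.1.** *If $\gamma<1/\Lambda$, then $\Gamma^{(k)}$ converges. For any $\gamma>0$, if $\Gamma^{(k)}\to\Gamma$, then $(\Gamma,\tau^{(k)})$ is stable for all large $k$.*

*Proof.* Suppose a proximal step sends $\Theta$ to $\Theta+H$, and drop the indices. Then $-H/\gamma-\nabla L(\Theta)$ is a subgradient of $\lambda\|\cdot\|_*$ at $\Theta+H$. Expanding the quadratic $L$ gives

$$\phi(\Theta+H)-\phi(\Theta)\le Q(H)-\|H\|_F^2/\gamma\le-(1/\gamma-\Lambda)\|H\|_F^2.$$

The grid step does not increase $\Phi$, and $\Phi\ge\lambda_c(\|\Theta_1\|_*+\|\Theta_2\|_*)$. Hence, for $\gamma<1/\Lambda$, the iterates are bounded and $v_k=\|\Gamma^{(k+1)}-\Gamma^{(k)}\|_F\to0$.

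Let $\Gamma$ be a cluster point and put $e_k=\|\Gamma^{(k)}-\Gamma\|_F$. Each $T_\tau$ is 1-Lipschitz, because the linear part of the gradient step is symmetric with spectrum in $[1-2\gamma\Lambda,1]\subset[-1,1]$. Therefore

$$\|T_{\tau^{(k)}}\Gamma-\Gamma\|_F\le2e_k+v_k.$$

The left side takes finitely many values. Choose $\varepsilon>0$ so that all of its nonzero values exceed $3\varepsilon$. Then choose $k_0$ with $e_{k_0}<\varepsilon$ and $v_k<\varepsilon$ for all $k\ge k_0$.

If $k\ge k_0$ and $e_k<\varepsilon$, the display forces $T_{\tau^{(k)}}\Gamma=\Gamma$, and so $e_{k+1}\le e_k$. By induction, $e_k$ is nonincreasing from $k_0$ on. A subsequence tends to zero, so $e_k\to0$.

For the second claim, note that from some time on, $\tau^{(k)}$ takes only values that occur infinitely often. For such a value $\tau$, passing to the limit in the two updates shows that $T_\tau\Gamma=\Gamma$ and that $\tau$ minimizes $\Phi(\Gamma,\cdot)$. The first identity says $0\in\partial\phi_{j,\tau}(\Theta_j)$ for $j=1,2$, so $\Gamma$ minimizes $\Phi(\cdot,\tau)$. ∎

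It remains to prove the bounds for an arbitrary stable pair $(\Gamma,\tau)$ under Assumption A. Put $\Delta_j=\Theta_j-\Theta_j^*$. By (A.2) and trace duality, for every $\sigma\in\mathcal T$,

$$\big|L_{j,\sigma}(\Theta_j)-L_{j,\sigma}(\Theta_j^*)-Q_{j,\sigma}(\Delta_j)\big|\le\tfrac12\lambda_{j,\sigma}\|\Delta_j\|_*.\tag{1}$$

By (B.1), we have $|N_{j,\tau}-N_{j,\tau^*}|\le A_0\sqrt{N_{j,\tau}\kappa_l}$ and $\kappa_l\le c_lN_{j,\tau}$. Hence

$$N_{j,\tau^*}\le\beta N_{j,\tau},\qquad\big|\sqrt{N_{j,\tau}}-\sqrt{N_{j,\tau^*}}\big|\le A_0\sqrt{\kappa_l}.\tag{2}$$

### A.2 First comparison: the coefficient matrices

Fix $j$, drop the indices $j$ and $\tau$, and write $n=N_{j,\tau}$ and $x=\|\Delta\|_F$. The matrix $\Delta''$ and the rank-$r$ truncation of $\Theta^*$ have orthogonal row spaces and orthogonal column spaces, so their nuclear norms add. The triangle inequality then gives

$$\|\Theta\|_*\ge\|\Theta^*\|_*+\|\Delta''\|_*-\|\Delta'\|_*-2s.$$

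Combining this with (1) and the comparison $\phi(\Theta)\le\phi(\Theta^*)$, we obtain

$$0\le Q(\Delta)\le\tfrac{\lambda}{2}\big(3\|\Delta'\|_*-\|\Delta''\|_*+4s\big).\tag{3}$$

Thus $\Delta\in\mathcal C_j$. Since $\Delta'$ has rank at most $2r$ and is orthogonal to $\Delta''$, we have $\|\Delta'\|_*\le\sqrt{2r}\,x$. It follows that

$$\|\Delta\|_*\le4\sqrt{2r}\,x+4s,\qquad\|\Delta\|_*^2\le64rx^2+32s^2.\tag{4}$$

By (B.1), $64r\kappa_l\le\frac29c_ln$. So (A.1), (3) and (4) give

$$\tfrac79c_lnx^2-32\kappa_ls^2\le\tfrac32\lambda_c\sqrt{2rn}\,x+2\lambda_c\sqrt n\,s\le\tfrac14c_lnx^2+\frac{9\lambda_c^2r}{2c_l}+2\lambda_c\sqrt n\,s.$$

As $\frac79-\frac14>\frac12$,

$$c_lnx^2\le\frac{9\lambda_c^2r}{c_l}+4\lambda_c\sqrt n\,s+64\kappa_ls^2\le2B_j.\tag{5}$$

Dividing the first inequality by $c_ln$ and using $1/n\le\beta/N_{j,\tau^*}$ proves (3.1). Substituting (3.1) into (4) and using $r\kappa_l\le c_lN_{j,\tau^*}/288$ proves (3.2).

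### A.3 Second comparison: the change-point

Put $\mu=c_u/c_l\ge1$ and let $\sigma\in\{\tau,\tau^*\}$. By (2) and (5), $c_lN_{j,\sigma}\|\Delta_j\|_F^2\le2\beta B_j$. Using (4) and the arithmetic–geometric mean inequality,

$$\lambda_{j,\sigma}\|\Delta_j\|_*\le c_lN_{j,\sigma}\|\Delta_j\|_F^2+\frac{8\lambda_c^2r_j}{c_l}+4\lambda_c\sqrt N\,s_j\le3\beta B_j.$$

Using (4), (A.1) and (B.1),

$$Q_{j,\sigma}(\Delta_j)\le\tfrac{11}{9}c_uN_{j,\sigma}\|\Delta_j\|_F^2+32\kappa_us_j^2\le4\beta\mu B_j.$$

By (1) and the triangle inequality for the penalty, at both values of $\sigma$,

$$|\Phi(\Gamma,\sigma)-\Phi(\Gamma^*,\sigma)|\le\sum_{j=1}^2\Big[Q_{j,\sigma}(\Delta_j)+\tfrac32\lambda_{j,\sigma}\|\Delta_j\|_*\Big]\le9\beta\mu B.$$

The comparison $\Phi(\Gamma,\tau)\le\Phi(\Gamma,\tau^*)$ therefore transfers to the true matrices:

$$18\beta\mu B\ge\Phi(\Gamma^*,\tau)-\Phi(\Gamma^*,\tau^*)=\|\epsilon-b_\tau\|_2^2-\|\epsilon\|_2^2+\sum_{j=1}^2(\lambda_{j,\tau}-\lambda_{j,\tau^*})\|\Theta_j^*\|_*.$$

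By (2), (B.2) and $\lambda_c\ge4\sqrt{\kappa_lc_l}\,D$, the last sum has absolute value at most

$$\frac{2\lambda_cA_0\sqrt{\kappa_l}\,D}{c_\delta}\le\frac{A_0\sqrt{c_l}}{2c_\delta}\cdot\frac{\lambda_c^2}{c_l}\le\frac{\beta B}{c_\delta}.$$

Consequently,

$$\|b_\tau\|_2^2-2\langle\epsilon,b_\tau\rangle\le(18\mu+1/c_\delta)\beta B.\tag{6}$$

Probability enters only now. For a fixed $\sigma\in\mathcal T$ and $u=1/(8C_0K^2)$, (B.3) gives

$$\mathbb E\exp\big\{u\big(2\langle\epsilon,b_\sigma\rangle-\tfrac12\|b_\sigma\|_2^2\big)\big\}\le1.$$

Let $t\ge0$. By Markov's inequality and a union bound, outside an event of probability at most $Ne^{-ut}$,

$$2\langle\epsilon,b_\sigma\rangle\le\tfrac12\|b_\sigma\|_2^2+t\quad\text{for all }\sigma\in\mathcal T.$$

If $K=0$, this holds almost surely. Applying it at $\sigma=\tau$ in (6), and then using (A.3), we get

$$|\tau-\tau^*|\le\eta\vee\frac{2t+2(18\mu+1/c_\delta)\beta B}{c_0c_lD^2N}.\tag{7}$$

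Finally, put $\omega=\lambda_c^2/(\kappa_uc_lD^2)\ge16$ and take $t=\omega B$. Since $\beta$, $\mu$, $\omega$ and $1/c_0$ are all at least one, the fraction in (7) is at most

$$\frac{c_1\mu^2\omega B}{c_0^2c_lD^2N}=\eta^*.$$

Moreover, $\lambda_c^2\ge16\kappa_uK^2$ and $B\ge34\lambda_c^2/c_l$ give

$$ut=\frac{1}{8C_0}\cdot\frac{\lambda_c^2}{\kappa_uK^2}\cdot\frac{B}{c_lD^2}\ge\frac{68\lambda_c^2}{C_0c_l^2D^2}=\frac{C_1\lambda_c^2}{D^2}.$$

With Lemma A.1, this proves (3.3) and completes the proof of Theorem 3.1. ∎

Corollary 3.1 is (7) with $s_1=s_2=0$ and $t=8C_0K^2\log(N/\alpha)$.

## Appendix B Examples for Remark 3.2

These examples are not used in the proof.

**Example B.1 (Step size).** Take any nonzero design, $\mathcal T=\{\tau^*\}$ and $\gamma>1/\Lambda$. Choose $j$ and a unit eigenvector $E$ of the quadratic form $Q_{j,\tau^*}$ with eigenvalue $\Lambda$. Soft-thresholding moves a matrix by a bounded amount, so $z_k=\langle E,\Theta_j^{(k)}\rangle$ satisfies

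$$|z_{k+1}|\ge(2\gamma\Lambda-1)|z_k|-M,$$

where $M$ depends on neither $k$ nor the starting point. Thus $|z_k|\to\infty$ when $|z_0|$ is large. For arbitrary starting points, restricted smoothness therefore cannot justify a step size above $1/\Lambda$.

**Example B.2 (Detection length).** Let $d_1=d_2=r_1=r_2=1$, $\Theta_1^*=1$, $\Theta_2^*=-1$, $\epsilon=0$ and $N=4m^2$. Set $X_i=0$ for $N/2<i\le N/2+m$, and $X_i=1$ otherwise. Take

$$\mathcal T=\{\tfrac12,\ \tfrac12+\tfrac mN,\ \tfrac12+\tfrac{3m}N\},\qquad\eta=m/N,\qquad\lambda_c=\log N.$$

For large $m$, Assumptions A and B hold both for $\tau^*=\frac12$ and for $\tau^*=\frac12+\frac mN$, with $c_l=c_0=\frac12$, $c_u=\kappa_l=\kappa_u=1$, $c_\delta=2$ and $A_0=3$. The failure probability stated by Liu et al. tends to zero, and $\eta^*=O(\log^4N/N)=o(m/N)$. The two models generate identical data, and their change-points are $m/N$ apart. Hence no estimator lies within $\eta^*$ of the truth in both.
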